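# Minimax rates for private treatment-effect estimation from contaminated records

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the minimax absolute error and the minimax honest interval length for a treatment effect at a fixed covariate value, when a fraction $\eta$ of $n$ records is contaminated and the release is $\epsilon$-differentially private, $0<\epsilon\le1$. Treatment and outcome are binary, and overlap holds. The propensity, control regression and effect have known Hölder orders $\alpha,\beta,\gamma$ on $[0,1]^d$. The covariate density is unknown and bounded above and away from zero. If $\max(\alpha,\beta)>1$, it is also assumed Hölder of that order. With $p=d/\gamma$ and $q=d/(\alpha+\beta)$, both criteria have order

$$\min\Big\{1,\max\Big[n^{-\frac1{2+p}},\ n^{-\frac2{2+p+q}},\ \big(\eta+\tfrac1{n\epsilon}\big)^{\frac1{1+p}},\ (B/n^2)^{\frac1{1+p+q}}\Big]\Big\}.$$

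Here $B=1/\epsilon+n\eta/\log(3+n\eta\epsilon)$ under Huber contamination, and $B=1/\epsilon+n\eta$ against an adversary who sees the sample. Taking $\epsilon=1$ gives the nonprivate rates. When $q>2+p$, the Huber risk can exceed the usual benchmark, the clean risk plus the total variation modulus, by a power of $n$. In that regime, the joint cost of privacy and Huber contamination can also exceed the sum of their separate costs by an unbounded factor. The optimal estimators do not need to know $\eta$.

## 1 Introduction

A recent manuscript [S] finds the private minimax rate for a pointwise treatment effect with a scalar covariate, nuisance functions of order $1/10$ and a Lipschitz effect. Up to a cap at one, the rate is
$$\max\{n^{-1/4},(n^2\epsilon)^{-1/7},(n\epsilon)^{-1/2}\}.$$
The last term measures how far the effect can move when the record law moves by $1/(n\epsilon)$ in total variation. The middle term has no such explanation. It might come from the worst-case datasets in the definition of privacy. It might instead reveal a fragility of the estimation problem that ordinary outliers also expose.

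Huber's model separates these possibilities, because its records remain independent and identically distributed. The usual minimax rate in that model is the clean rate plus the total variation modulus of the target [Donoho and Liu, 1988; Chen et al., 2016, 2018]. This paper shows that the formula fails for treatment effects with rough nuisances, and finds the correct rate, including its logarithmic factor.

The results hold for the binary Hölder class of Definition 1. The class allows every dimension and all smoothness orders, with a smooth covariate density when a nuisance order exceeds one. It includes the class of [S] and the constant-effect model. In the experiment of [S], without privacy, the minimax errors are as follows.

| Contamination | Minimax error | Corrupted records tolerated at rate $n^{-1/4}$ |
|---|---|---|
| Independent, covariates intact | $n^{-1/4}+\eta^{1/2}$ | $n^{1/2}$ |
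| Huber | $n^{-1/4}+\eta^{1/2}+\{\eta/(n\log n)\}^{1/7}$ | $n^{1/4}\log n$ |
| Adaptive | $n^{-1/4}+\eta^{1/2}+(\eta/n)^{1/7}$ | $n^{1/4}$ |

With rough nuisances, the evidence about the effect lies in rare pairs of nearby records. An adaptive adversary can rewrite those pairs. A contaminating distribution has less control, because a location likely to produce two records will sometimes produce three or more. The upper bound exploits these larger groups. It weights the pairs in a cell by an alternating function of the cell count, which reduces the influence of every contaminating distribution by a logarithmic factor. The weights are large, so privacy limits how much reduction is possible.

The converse shows that no larger reduction is possible. A logarithm in a convolution algebra represents the discrepancy between two causal experiments as a signed measure on clusters of records. Random contaminating distributions then reproduce this measure almost exactly, at a logarithmic cost in mass.

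Sections 2 and 3 discuss earlier work and define the model. Section 4 constructs the estimators, Section 5 states the matching bounds, and Section 6 discusses their scope. The appendices contain the proofs.

## 2 Related work

The starting point is [S]. The within-cell pair ratio, the plain count weights, the shared-sign alternatives, the component coupling and the interval reduction below are adapted from it. At $\eta=0$, the present arguments extend its method to general exponents. The main contribution is the dependence on $\eta$.

The clean nonprivate rate $n^{-1/(2+p)}+n^{-2/(2+p+q)}$ is due to Kennedy et al. [2024], building on Robins et al. [2008, 2009]. Hou and Li [2026] establish its lower bound under uniform design. They also show that a rough design can force a slower rate at higher nuisance smoothness, so the density condition in Definition 1 cannot simply be deleted. These works assume clean data.

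The closest analogue of the new term occurs in tolerant testing. Canonne et al. [2022] find an interaction between tolerance and sample size for discrete distributions, with bounds that match up to a logarithmic factor. Kania et al. [2025] study related testing problems for smooth models. For Gaussian mean testing, Canonne et al. [2023] separate adaptive from oblivious contamination. Blanc and Valiant [2025] prove equivalence of such adversaries after a polynomial increase in sample size, and Vallinayagam et al. [2026] compare them for simple hypotheses. Here the target is a scalar causal parameter, and the gap between the adversaries is determined up to constants.

Asi et al. [2023] and Hopkins et al. [2023] connect privacy with adaptive robustness. This accords with the symmetric roles of $1/\epsilon$ and $n\eta$ in the adaptive rate. Li et al. [2023] find that the costs of local privacy and Huber contamination separate in several problems. Proposition 1 shows that they need not separate here. The use of couplings for private lower bounds follows Acharya et al. [2021].

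Alternating count weights and Poisson moment matching come from work on unseen species [Good and Toulmin, 1956; Valiant and Valiant, 2011; Orlitsky et al., 2016; Wu and Yang, 2019]. The induction in Lemma 6 is the cluster-expansion argument of Dobrushin [1996]. Algorithm 2 is a variant of the method of Lepski [1990].

## 3 Observation model, contamination, and decision criteria

Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(d,\alpha,\beta,\gamma,L)$. Throughout, $n\ge2$, $0<\epsilon\le1$, $0\le\eta\le1$ and $K=n\eta$. The Hamming distance between datasets is $d_H$.

### 3.1 Records and the statistical class

A clean record $Z=(X,A,Y)$ lies in $\mathcal O=[0,1]^d\times\{0,1\}^2$ and has law $P$. Let $f$ be the density of $X$, and write
$$e(x)=P(A=1\mid X=x),\qquad E[Y\mid X=x,A=a]=\mu_0(x)+a\tau(x).$$
Under consistency and conditional exchangeability, $\tau$ is the conditional average treatment effect. The target is $\theta(P)=\tau(x_0)$ at $x_0=(1/2,\dots,1/2)$.

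The ball $\mathcal H^s(L)$ consists of functions whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, with those of the last order Hölder of exponent $s-\lceil s\rceil+1$ and constant $L$. By convention, $\mathcal H^\infty(L)$ consists of the constant functions.

**Definition 1** (Class $\mathcal P$). Fix $d\ge1$, $\alpha,\beta\in(0,\infty)$, $\gamma\in(0,\infty]$ and $L\ge1$. A law belongs to $\mathcal P$ if the following conditions hold.

- (Density.) $1/2\le f\le3/2$. If $\max(\alpha,\beta)>1$, then also $f\in\mathcal H^{\max(\alpha,\beta)}(L)$.
- (Overlap.) $1/4\le e\le3/4$.
- (Smoothness.) $e\in\mathcal H^\alpha(L)$, $\mu_0\in\mathcal H^\beta(L)$ and $\tau\in\mathcal H^\gamma(L)$.

Put $p=d/\gamma$ and $q=d/(\alpha+\beta)$. For $\gamma=\infty$, $p=0$ and the target is the average treatment effect.

### 3.2 Contamination

**Definition 2** (Admissible dataset laws). Given $P$, the dataset $D\in\mathcal O^n$ arises in one of four models.

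- (Mark.) Records are i.i.d. from some $P'$ with $d_{\rm TV}(P',P)\le\eta$ and the same covariate law as $P$.
- (Huber.) Records are i.i.d. from $(1-\eta)P+\eta Q$, where $Q$ is any law on $\mathcal O$.
- (Total variation.) Records are i.i.d. from any $P'$ with $d_{\rm TV}(P',P)\le\eta$.
- (Adaptive.) A possibly randomized adversary sees a sample from $P^{\otimes n}$ and replaces at most $n\eta$ records.

The total variation model contains the Huber model. In all four models the target remains $\theta(P)$.

### 3.3 Private releases and decision criteria

A Markov kernel $M$ on $\mathcal O^n$ is $\epsilon$-private if $M(D,E)\le\exp(\epsilon)M(D',E)$ for every output event $E$ whenever $d_H(D,D')=1$.

**Definition 3** (Criteria). Fix a contamination model. The risk $R(n,\epsilon,\eta)$ is the infimum, over $\epsilon$-private estimators $T$, of $\sup E|T-\theta(P)|$. The supremum runs over $P\in\mathcal P$ and all admissible dataset laws. The length $H(n,\epsilon,\eta)$ is the corresponding minimax expected length of $\epsilon$-private intervals that cover $\theta(P)$ with probability at least $9/10$ under every such law.

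The benchmark for these criteria is
$$r=\min\Big\{1,\max\Big[n^{-\frac1{2+p}},\ n^{-\frac2{2+p+q}},\ \big(\eta+\tfrac1{n\epsilon}\big)^{\frac1{1+p}},\ (B/n^2)^{\frac1{1+p+q}}\Big]\Big\},\tag{1}$$
where
$$B=\frac1\epsilon+\begin{cases}0&\text{(mark)},\\ K/\log(3+K\epsilon)&\text{(Huber and total variation)},\\ K&\text{(adaptive)}.\end{cases}$$
Let $r_0\le r$ denote its value at $\eta=0$.

## 4 A private release based on reweighted pairs

Fix a trial accuracy $t\in(0,1]$. If $\gamma<\infty$, take the window $x_0+[0,h)^d$ with $h=t^{1/\gamma}/2$. Let $\varrho(x)$ list the monomials of degree less than $\gamma$ in $(x-x_0)/h$, starting with $1$. If $\gamma=\infty$, take the window $[0,1)^d$, $h=1$ and $\varrho=1$. Taylor's theorem gives a vector $\vartheta$ such that
$$\vartheta_1=\theta(P),\qquad\|\vartheta\|\le C_\vartheta,\qquad|\tau-\varrho^\top\vartheta|\le Ct\ \text{ on the window}.$$

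Divide the window into $k=k_1^d$ equal cubes $\mathcal C_j$ with lower corners $x_j$. Here $k_1=\max\{k_0,\lceil ht^{-1/(\alpha+\beta)}\rceil\}$, and $k_0$ is a large constant. Set
$$\delta=h/k_1,\qquad\lambda=n\delta^d,\qquad\mathcal A=nh^d\min\{1,\lambda\}.$$

Let $\pi_j$ be the kernel of the orthogonal projection onto polynomials of degree less than $\max(\alpha,\beta)$, under the uniform probability law on $\mathcal C_j$. It is bounded by a constant and equals $1$ when $\alpha,\beta\le1$. For two records in $\mathcal C_j$, define the matrix
$$H_j(z,z')=\pi_j(x,x')\,(a-a')\,\varrho(x_j)\,\big[\,y-y',\ \ a\varrho(x)^\top-a'\varrho(x')^\top\big].$$
Its first column is the numerator contribution, and the other columns form the denominator contribution.

There are two sequences of count weights, indexed by $i\ge0$:
$$c_i=\frac1{i+1}\quad\text{(plain)},\qquad c_i=\frac{2(-m)^i\,i!}{(2i+2)!}\quad\text{(alternating)},$$
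where $m=\min\{1/\lambda,\ \frac16\log(\epsilon t\mathcal A)\}$. The *plain version* of the procedure always uses plain weights. The *alternating version* uses alternating weights when $q>2+p$ and $m\ge1$, and plain weights otherwise.

**Algorithm 1** (Estimate $T_t$ with budget $\epsilon'$).

1. Let $N_j$ count the input records in $\mathcal C_j$. Set $U_j=0$ if $N_j<2$. Otherwise set $U_j=c_{N_j-2}\sum_{i\ne i'}H_j(Z_i,Z_{i'})$, summing over ordered pairs in the cell. Put $U=\sum_jU_j$.
2. Add independent Laplace noise to each entry of $U$. Its scale is $C_0/\epsilon'$ for plain weights and $C_0\exp(m)/\epsilon'$ for alternating weights. Write the result as $\widetilde U=[\widetilde U_N,\widetilde U_D]$.
3. Let $\widehat\vartheta$ be the least-norm minimizer of $\|\widetilde U_N-\widetilde U_Dv\|$ over $\|v\|\le C_\vartheta$. Return $T_t=\widehat\vartheta_1$.

The contamination level determines which resolution is reliable. The next procedure avoids using that level by limiting how far each finer estimate can move the answer.

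**Algorithm 2** (Estimate $\widehat T$).

1. Draw $N\sim\mathrm{Poisson}(n/2)$. If $N>n$, return $0$. Otherwise retain the first $N$ records.
2. Put $t_l=2^{-l}$, and let $J$ be the largest index with $t_J\ge r_0$. For $0\le l\le J$, compute $T_{t_l}$ with budget $\epsilon_l=(1-2^{-1/4})2^{-(J-l)/4}\epsilon$.
3. Set $\widehat\theta_0=T_{t_0}$. For $l\ge1$, let $\widehat\theta_l$ be the point of $[\widehat\theta_{l-1}-C_2t_{l-1},\widehat\theta_{l-1}+C_2t_{l-1}]$ nearest to $T_{t_l}$.
4. Return $\widehat\theta_J$, clipped to $[-1,1]$.

The constants $k_0,C_0,C_2$ depend only on the class and are fixed in the proofs.

**Theorem 1** (Uniform upper bounds). Both versions of $\widehat T$ are $\epsilon$-private and do not depend on $\eta$. Uniformly over $P\in\mathcal P$, admissible dataset laws and $\eta\in[0,1]$,
$$E|\widehat T-\theta(P)|\le Cr.$$
This bound holds for the plain version in the mark and adaptive models, and for the alternating version in the Huber and total variation models.

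## 5 Optimal estimation and honest intervals under contamination

**Theorem 2** (Matched risk). For the class in Definition 1, each model in Definition 2, and all $n\ge2$, $0<\epsilon\le1$ and $0\le\eta\le1$,
$$cr\le R(n,\epsilon,\eta)\le Cr.$$
At $\epsilon=1$, the lower bound holds for all estimators, including nonprivate ones. In the adaptive model, it holds even if the adversary cannot change covariates.

**Theorem 3** (Matched honest length). Under the same conditions, $cr\le H(n,\epsilon,\eta)\le Cr$. At $\epsilon=1$, the lower bound also holds for nonprivate intervals. The attaining interval uses $\eta$.

If $q\le2+p$, the last term in (1) never dominates, and the four models have the same rate. They differ when the nuisances are rough enough to slow the clean rate. Write $\omega(\eta)$ for the supremum of $|\theta(P)-\theta(P')|$ over $P,P'\in\mathcal P$ with $d_{\rm TV}(P,P')\le\eta$.

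**Proposition 1** (Regimes and failure of additivity). Suppose $q>2+p$, and put $r_n=n^{-2/(2+p+q)}$ and $\eta_n=r_n^{1+p}$.

1. The nonprivate Huber risk has order
$$r_n+\eta^{1/(1+p)}+\Big(\frac\eta{n\log n}\Big)^{1/(1+p+q)}.$$
The adaptive risk has the same form without the logarithm. The mark risk omits the last term.
2. These risks are $O(r_n)$ exactly when $n\eta$ is $O(r_n^{-1}\log n)$, $O(r_n^{-1})$ and $O(nr_n^{1+p})$, respectively.
3. In the Huber model, $R(n,1,\eta_n)/\{R(n,1,0)+\omega(\eta_n)\}$ grows at least as a positive power of $n$.
4. In the Huber model, with $\epsilon_n=\log n/(n\eta_n)$ and $n$ large,
$$\frac{R(n,\epsilon_n,\eta_n)}{R(n,\epsilon_n,0)+R(n,1,\eta_n)}\asymp\Big(\frac{\log n}{\log\log n}\Big)^{1/(1+p+q)}.$$

## 6 Discussion and limitations

The privacy term found in [S] has a counterpart under i.i.d. contamination. The same expression $(B/n^2)^{1/(1+p+q)}$ accounts for privacy, adaptive corruption and Huber contamination. When $q>2+p$ and covariates cannot be altered, seeing the sample can give the adversary a polynomial advantage. When covariates can be altered, that advantage is at most logarithmic.

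### 6.1 Limitations and future work

The new term dominates only for polynomially small $\eta$. The smoothness parameters are assumed known, and the constants are not optimized. The theorems do not cover a rough density when $\max(\alpha,\beta)>1$. The constant-effect lower bound applies to the average treatment effect in any larger class, but no matching upper bound for heterogeneous average effects is proved here.

# Appendices

## A Upper-bound proofs

Matrix norms are Frobenius norms. All kernels satisfy $\|H_j\|\le C$.

### A.1 Count weights

**Lemma 1** (Means and stability). Put $g(\nu)=\exp(-\nu)\sum_ic_i\nu^i/i!$. If the records in a cell form a Poisson process with intensity $\Lambda$ of mass $\nu$, then
$$EU_j=g(\nu)\iint H_j\,d\Lambda\,d\Lambda.\tag{2}$$

- (Plain.) $g(\nu)=(1-\exp(-\nu))/\nu$ and $E\|U_j-EU_j\|^2\le C\nu\min(1,\nu)$. On every dataset, inserting a record changes $U_j$ by at most $C$.
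- (Alternating, $m\ge1$.) $0\le g(\nu)\le\min\{1,4/(m\nu)\}$, $|g'|\le2m$, and $g\ge1/3$ on $[0,1/m]$. Also $E\|U_j\|^2\le C\nu^2\exp\{3(\nu m^2)^{1/3}\}$. On every dataset, $\|U_j\|\le C\exp(m)$.

*Proof.* Given $N_j$, the records are i.i.d. from $\Lambda/\nu$. Summing over $N_j$ gives (2).

For plain weights and $N_j\ge2$, $U_j$ is $N_j$ times a bounded U-statistic. Its variance is therefore at most a constant times
$$E[N_j1\{N_j\ge2\}]+\operatorname{Var}(N_j1\{N_j\ge2\})\lesssim\nu\min(1,\nu).$$
If $S,S'$ are the pair sums before and after insertion into a cell of $s\ge2$ records, the change is $(S'-S)/s-S/\{s(s-1)\}$. This is bounded, as is the change for $s<2$.

For alternating weights, summing the series gives $g(\nu)=\exp(-\nu)\Phi(m\nu)$, where
$$\Phi(y)=\frac{2(1-\cos\sqrt y)}y=2\int_0^1(1-s)\cos(s\sqrt y)\,ds.$$
Thus $0\le\Phi(y)\le\min(1,4/y)$, $\Phi(0)=1$ and $|\Phi'|\le1/12$. These facts give the bounds on $g$. Since $(2i+2)!\ge(i+2)!\,i!$,
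$$(i+2)(i+1)|c_i|\le2m^i/i!\le2\exp(m).$$
This proves the uniform bound and gives $E\|U_j\|^2\le C\nu^2\sum_i(\nu m^2)^i/(i!)^3$. Finally, $\sum_i(y^i/i!)^3\le\exp(3y)$. ∎

### A.2 Population moments

**Lemma 2** (Bias and denominator). Let $\overline U=[\overline U_N,\overline U_D]$ be the mean of $U$ under the Poisson intensity $nP/2$, with $P\in\mathcal P$. If $k_0$ is large enough, then $\|\overline U_N-\overline U_D\vartheta\|\le Ct\mathcal A$, and the smallest singular value of $\overline U_D$ is at least $c\mathcal A$.

*Proof.* The cell intensities have masses $\lambda_j\in[\lambda/4,3\lambda/4]$. Let $E_j$ refer to two independent clean records conditioned on cell $j$. Alternating weights are used only when $\lambda\le1/m\le1$. Hence Lemma 1 gives, for either sequence,
$$\overline U=\sum_jg(\lambda_j)\lambda_j^2\,E_jH_j,\qquad g(\lambda_j)\lambda_j^2\asymp\mathcal A/k.$$

Since $E[Y-A\varrho(X)^\top\vartheta\mid X,A]=\mu_0(X)+O(t)$, the first claim follows once
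$$I_j=E_j\big[\pi_j(X,X')\{e(X)-e(X')\}\{\mu_0(X)-\mu_0(X')\}\big]$$
is shown to be $O(\delta^{\alpha+\beta})=O(t)$. For $\alpha,\beta\le1$ this is immediate.

Otherwise, let $f_j$ be $f$ divided by its cell average, and let $\Pi^\perp$ be the complement of the polynomial projection. Inner products refer to the uniform law on the cell. Expanding $I_j$ and using $\langle f_j,f_je\mu_0\rangle=\langle f_je,f_j\mu_0\rangle$ gives
$$I_j=2\langle\Pi^\perp(f_je),\Pi^\perp(f_j\mu_0)\rangle-2\langle\Pi^\perp f_j,\Pi^\perp(f_je\mu_0)\rangle.$$
By Taylor approximation, the four factors have orders $\delta^\alpha$, $\delta^\beta$, $\delta^{\max(\alpha,\beta)}$ and $\delta^{\min(\alpha,\beta)}$. This proves the first claim.

The denominator block of $E_jH_j$ is $d_j\varrho(x_j)\varrho(x_j)^\top+O(1/k_1)$, where $d_j=E_j[\pi_j(X,X')(A-A')^2]$. If $\pi_j=1$, overlap gives $d_j\ge3/8$. Otherwise $f_j=1+O(\delta)$ and $\iint\pi_j=1$, so for large $k_0$,
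$$d_j=2e(x_j)\{1-e(x_j)\}+O(\delta^{\min(\alpha,1)})\ge1/4.$$
Finally, $k^{-1}\sum_j\varrho(x_j)\varrho(x_j)^\top$ is within $O(1/k_1)$ of a fixed positive definite Gram matrix. Thus $v^\top\overline U_Dv\ge c\mathcal A\|v\|^2$ for large $k_0$. ∎

### A.3 Error at one resolution

For the analysis, extend the dataset by further independent records. These follow the contaminated law in the i.i.d. models and $P$ in the adaptive model. Apply Algorithm 1 to the first $N\sim\mathrm{Poisson}(n/2)$ records.

**Lemma 3** (One-resolution bound). Match the version to the model as in Theorem 1. If $r<1$ and $r\le t\le1$, then
$$|T_t-\theta(P)|\le C_1t+\zeta,\qquad E\zeta^2\le C\{r^2+r_0^2(\epsilon/\epsilon')^2\}.$$

*Proof.* 1. *Reduction.* Minimality of $\widehat\vartheta$ gives
$$\|\overline U_D(\widehat\vartheta-\vartheta)\|\le2\|\overline U_N-\overline U_D\vartheta\|+C\|\widetilde U-\overline U\|.$$
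By Lemma 2, one may take $\zeta=C\|\widetilde U-\overline U\|/\mathcal A$.

The tuning gives $h^d\asymp t^p$ and $\delta^d\asymp t^{\max(p,q)}$. Since $nt^p\ge1$, it follows that $\mathcal A\gtrsim\min(nt^p,n^2t^{p+q})$. The definition (1) now yields
$$\frac1{\mathcal A}\lesssim r^2,\qquad\frac B{\mathcal A}\lesssim r,\qquad\frac K{nh^d}\lesssim r,\qquad\frac1{\epsilon\mathcal A}\lesssim r_0.\tag{3}$$
With plain weights, clean sampling and Laplace noise contribute at most $C\{\mathcal A^{-1}+(\epsilon'\mathcal A)^{-2}\}$ to $E\zeta^2$, as required.

2. *Adaptive model.* Corruption moves $U$ by at most $CK\le CB$, so (3) suffices.

3. *Mark model.* Let $\kappa_j$ be the total variation norm of the difference between the contaminated and clean intensities on cell $j$. Then $\sum_j\kappa_j\le K$. The cell masses are unchanged, so the variance bound is unchanged. By (2), the mean moves by at most
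$$C\sum_jg(\lambda_j)\lambda_j\kappa_j\le C\min(1,\lambda)K\lesssim r\mathcal A.$$

4. *Total variation model, plain weights.* If $q\le2+p$, then $nt^q\ge1$ and $\mathcal A\asymp nh^d$, so $K/\mathcal A\lesssim r$. If $q>2+p$, then
$$\frac K{\max(m,1)\mathcal A}\lesssim r.\tag{4}$$
For $\lambda\ge1$, this follows from (3). For $\lambda<1$, use
$$\frac1{\max(m,1)}\lesssim\lambda+\frac1{\log(3+\epsilon t\mathcal A)}.$$
Because $t\mathcal A\gtrsim B\ge K/\log(3+\epsilon K)$, the last logarithm is at least $c\log(3+\epsilon K)$. The left side of (4) is thus at most $C\{K/(nh^d)+B/\mathcal A\}$, which proves (4).

Whenever plain weights are used, therefore, $K/\mathcal A\lesssim r$. Couple each record maximally with a clean one. The number of mismatches is Poisson with mean at most $K/2$. Its contribution to $E\zeta^2$ is at most $C(K^2+1)/\mathcal A^2\lesssim r^2$.

5. *Total variation model, alternating weights.* Define $\kappa_j$ as in step 3, and let $\nu_j$ be the contaminated cell mass. Then $|\nu_j-\lambda_j|\le\kappa_j$ and $\lambda_j\le1/m$. By Lemma 1, the mean of $U_j$ moves by at most
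$$Cg(\nu_j)(\nu_j+\lambda_j)\kappa_j+C|g(\nu_j)-g(\lambda_j)|\lambda_j^2\le C\kappa_j/m.$$

The cells are independent. If $\kappa_j\le\lambda$, then $\nu_j\le2\lambda$ and $E\|U_j\|^2\le C\lambda^2V$, where $V=\exp\{4(\lambda m^2)^{1/3}\}$. Otherwise $\nu_j\le2\kappa_j$ and
$$E\|U_j\|^2\le C\exp(2m)\Pr(N_j\ge1)\le C\exp(2m)\kappa_j.$$
Consequently,
$$E\zeta^2\lesssim\Big(\frac K{m\mathcal A}\Big)^2+\frac{\exp(2m)K}{\mathcal A^2}+\frac{\exp(2m)}{(\epsilon'\mathcal A)^2}+\frac V{\mathcal A}.$$

The first term is $O(r^2)$ by (4). Here $\mathcal A\asymp n^2t^{p+q}$ and $n^2\epsilon r_0^{1+p+q}\ge1$, so
$$\frac{\exp(3m)}{\epsilon\mathcal A}\le\Big(\frac t{\epsilon\mathcal A}\Big)^{1/2}\lesssim(n^2\epsilon r_0^{p+q-1})^{-1/2}\le r_0.$$
This bounds the third term. Together with (4) and $m\le\exp(m)$, it bounds the second by $Crr_0$.

For the fourth term, $V$ is bounded if $\lambda m^2\le1$. Otherwise, $m\le\log n$ gives $\lambda\ge(\log n)^{-2}$ and hence $\mathcal A\ge n^{1-p/q-o(1)}$. Also $V\le\exp(4m^{1/3})=n^{o(1)}$. The inequality $1-p/q>4/(2+p+q)$ is equivalent to $q>2+p$, so $V/\mathcal A\lesssim r^2$. ∎

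## B Lower-bound experiments and planted clusters

Call $\varphi:\mathcal O^n\to[0,1]$ *stable* if it is measurable and $|\varphi(D)-\varphi(D')|\le\epsilon d_H(D,D')$. A *hard pair at separation $\Delta$* consists of mixtures $\mathbf Q_0,\mathbf Q_1$ of admissible dataset laws, with targets $0$ and $\Delta$ respectively, such that $|\mathbf Q_0\varphi-\mathbf Q_1\varphi|\le1/4$ for every stable $\varphi$.

### B.1 The sign experiments

In this appendix, $q>2+p$ and $0<\rho\le n^{-1/q}$. Fix a smooth function $\chi:\mathbb R^d\to[0,1]$, supported in $[-1,1]^d$, with $\chi(0)=1$. For $\gamma<\infty$, put $h=\rho^{1/\gamma}/2$ and $\chi_h(x)=\chi((x-x_0)/h)$. For $\gamma=\infty$, put $h=1$ and $\chi_h=1$. The window is now the support of $\chi_h$ in $[0,1]^d$. Set
$$\delta=c_1\rho^{1/(\alpha+\beta)},\quad\lambda=n\delta^d,\quad\mathcal A=nh^d\lambda,\quad a_e=c_2\delta^\alpha,\quad a_\mu=c_2\delta^\beta,\quad\Delta=a_ea_\mu.$$
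The small constant $c_1$ is chosen first. Constants $C$ below do not depend on the subsequent small choice of $c_2$. Then $\delta\le h$, $\lambda\le c_1^d$, $\Delta\asymp\rho$, and
$$\Delta\mathcal A\le c_2^2n^2\rho^{1+p+q},\qquad\Delta^2\mathcal A\le c_2^4n^2\rho^{2+p+q}.\tag{5}$$

Choose a smooth $\phi$ supported in $[-1,1]^d$ with $\sum_{l\in\mathbb Z^d}\phi(x-l)^2=1$. With independent fair signs $\xi_l$, put
$$S(x)=\chi_h(x)\sum_l\xi_l\phi(x/\delta-l),\qquad\tau=\Delta\chi_h^2.$$
Thus $ES=0$ and $ES^2=\chi_h^2$. Write $u=2a-1$ and $v=2y-1$. Relative to the uniform law $dz$ on $\mathcal O$, define
$$\ell_1=(1+ua_eS)(1-va_\mu S+uv\tau),\qquad\ell_0=\begin{cases}1+ua_eS,&\alpha\le\beta,\\1-va_\mu S,&\alpha>\beta.\end{cases}$$

Under $\ell_1$, the covariate is uniform, $e=(1+a_eS)/2$, $\mu_0=(1-a_\mu S-\tau)/2$, and the effect is $\tau$. For fixed $s$, the $s$-Hölder norms of $S$ and $\chi_h^2$ are $O(\delta^{-s})$ and $O(h^{-s})$. Moreover, $\Delta\le c_2^2h^\beta$, and $\Delta\le Cc_2^2h^\gamma$ when $\gamma<\infty$. For small $c_2$, both laws therefore belong to $\mathcal P$ for every sign vector. Their targets are $0$ under $\ell_0$ and $\Delta$ under $\ell_1$.

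Expansion gives $\ell_1=1+ua_eS+v(\tau a_e-a_\mu)S+uv(\tau-\Delta S^2)$. With $a_+=\max(a_e,a_\mu)$ and $a_-=\min(a_e,a_\mu)$, one can thus write
$$\ell_0=1+w_0,\quad\ell_1=1+w_0+w_1,\quad|w_0|\le Ca_+,\quad|w_1|\le Ca_-,\quad Ew_1=0.\tag{6}$$

**Lemma 4** (Component comparison). The sign mixtures of the two $n$-fold product laws have Kullback–Leibler divergence at most $C\Delta^2\mathcal A$. They admit a coupling with identical covariates and $Ed_H\le C\Delta\mathcal A$.

*Proof.* Join records in the window whose covariates are within $2\delta$ in the maximum norm. Distinct components use disjoint signs. Given the covariates, both mixtures therefore factor over components.

By (6), the two laws agree on singletons and outside the window. On a component of size $j\ge2$, expand $E\prod(1+w_0+w_1)-E\prod(1+w_0)$. Every surviving term has a factor $w_1$ and another nonconstant factor. The two densities consequently differ by at most $C3^j\Delta$. The null density is at least $2^{-j}$, so the divergence is at most $C18^j\Delta^2$. A maximal coupling has expected Hamming cost at most $Cj3^j\Delta$.

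Each component contains a spanning tree. By Cayley's formula, the expected number of components of size $j$ is at most
$$\binom nj j^{j-2}(2h)^d(4\delta)^{d(j-1)}\le Cnh^d(C\lambda)^{j-1}.$$
For small $c_1$, summation over $j\ge2$ proves both claims. ∎

### B.2 A signed mixture of Poisson laws

For a power series $\psi(w)=\sum_i\psi_iw^i$, put $\|\psi\|=\sum_i|\psi_i|2^i$. This norm is submultiplicative. Let $\psi_0(w)=w-1$.

**Lemma 5** (Approximate insertion of one record). For each integer $m\ge2$, there is a signed measure $\sigma$ on $[0,m/1000]$, with total mass zero, such that
$$\int d|\sigma|\le23000m,\qquad\int\nu\,d|\sigma|\le23,\qquad\|\psi_1-\psi_0\|\le\exp(-2m),$$
where $\psi_1(w)=\int\exp\{\nu(w-1)\}\,\sigma(d\nu)$.

*Proof.* Let $G$ be a polynomial of degree at most $m$ with $|G(y)|\le1+y$ on $[0,m^2]$. The polynomial $\{G(y)-G(0)\}/y$ is bounded by $3$ on $[1,m^2]$. The extremal growth property of the Chebyshev polynomial $\mathsf T_{m-1}$ gives
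$$|G'(0)|\le3\,\mathsf T_{m-1}\Big(\frac{m^2+1}{m^2-1}\Big)\le3\Big(\frac{m+1}{m-1}\Big)^{m-1}\le23.$$
By the Hahn–Banach and Riesz theorems, a signed measure $\sigma'$ on $[0,m^2]$ represents $G\mapsto G'(0)$ on polynomials of degree at most $m$ and satisfies $\int(1+y)\,d|\sigma'|\le23$.

Let $\sigma$ be $1000m$ times its image under $y\mapsto y/(1000m)$. The first two bounds follow, and $\int\nu^j\,d\sigma=1\{j=1\}$ for $0\le j\le m$. Since $\|w-1\|=3$ and $i!\ge(i/3)^i$,
$$\|\psi_1-\psi_0\|\le23\sum_{j>m}\frac{3^j(m/1000)^{j-1}}{j!}\le69\sum_{i\ge m}(0.009)^i\le\exp(-2m).\qquad∎$$

### B.3 The logarithm of the sign mixture

A configuration $\mathbf z$ is a finite multiset of records, with size $|\mathbf z|$. For $R\ge1$, let $\mathfrak A_R$ be the space of complex measures $F$ on configurations with
$$\|F\|_R=\int R^{|\mathbf z|}\,d|F|<\infty.$$
Convolution under multiset union makes this a commutative Banach algebra. Its unit is the point mass at the empty configuration. Integrals of measures are understood setwise.

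Write $[z]$ for the point mass at the configuration $\{z\}$, and $[w]=\int[z]w(z)\,dz$ for a function $w$. The Poisson process with intensity $\Lambda$ has law
$$\mathrm{Poi}(\Lambda)=\exp\Big\{\int([z]-1)\,\Lambda(dz)\Big\}.$$

**Lemma 6** (Cluster measure). If $R\lambda a_+$ is below a sufficiently small constant, there is a real $\Gamma\in\mathfrak A_R$, with no mass at the empty configuration, such that
$$E\exp[2n\ell_1]=\exp(\Gamma)\,E\exp[2n\ell_0],\qquad\|\Gamma\|_R\le CR^2\Delta\mathcal A.$$

*Proof.* Cover the window by $k\le C(h/\delta)^d$ cubes $I$ of the grid $\delta\mathbb Z^d$. Call two cubes adjacent if they share a corner. Each cube has fewer than $b=3^d$ neighbors. For complex $y=(y_0,y_1)$, put
$$G_I=\exp[2n(y_0w_0+y_1w_1)1_I]-1,\qquad\mathcal Z(\mathcal I)=E\prod_{I\in\mathcal I}(1+G_I).$$
The element $G_I$ depends only on the signs at the corners of $I$. On the polydisc
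$$|y_0|<\frac c{R\lambda a_+},\qquad|y_1|<\frac c{R\lambda a_-},$$
the bounds (6) give $\|G_I\|_R\le\kappa:=1/(3b^22^b)$, provided $c$ is small.

Induction on $|\mathcal I|$ shows that every $\mathcal Z(\mathcal I)$ is invertible and, for $I\in\mathcal I$,
$$\big\|\mathcal Z(\mathcal I)\mathcal Z(\mathcal I\setminus\{I\})^{-1}-1\big\|_R\le1/2.\tag{7}$$
Indeed, expand the product and group the subsets containing $I$ by the connected component $\mathcal G$ of $I$. Let $\mathcal G^+$ consist of $\mathcal G$ and its neighbors. Independence gives
$$\mathcal Z(\mathcal I)-\mathcal Z(\mathcal I\setminus\{I\})=\sum_{\mathcal G}\Big(E\prod_{I'\in\mathcal G}G_{I'}\Big)\mathcal Z(\mathcal I\setminus\mathcal G^+).$$
By induction, $\mathcal Z(\mathcal I\setminus\mathcal G^+)\mathcal Z(\mathcal I\setminus\{I\})^{-1}$ is a product of at most $b|\mathcal G|$ inverse ratios, each of norm at most $2$. There are at most $b^{2j}$ connected sets of size $j$ containing $I$, since each is traced by a walk of length $2(j-1)$. The left side of (7) is thus at most $\sum_{j\ge1}(b^22^b\kappa)^j=1/2$.

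Add the cubes one at a time and sum the logarithmic series of the ratios in (7). This gives a holomorphic $\mathfrak A_R$-valued function $F$ on the polydisc, with
$$\exp F(y)=E\exp[2n(y_0w_0+y_1w_1)],\qquad\|F(y)\|_R\le k,\qquad F(0)=0.$$
It is real for real $y$. Each ratio has mass one at the empty configuration, so $F(y)$ has none there. Also $\partial_{y_1}F(0)=E[2nw_1]=0$ by (6).

Put $\Gamma=F(1,1)-F(1,0)$. The stated identity follows after multiplying by the deterministic factor $\exp[2n]$. Cauchy's estimates give
$$\|\Gamma\|_R\le k\sum_{\substack{i\ge0,\ j\ge1\\i+j\ge2}}(CR\lambda a_+)^i(CR\lambda a_-)^j\le CkR^2\lambda^2a_+a_-\le CR^2\Delta\mathcal A.\qquad∎$$

### B.4 Planting the clusters by Huber contamination

**Lemma 7** (Huber comparison). Suppose $n$ exceeds a constant and $n^2\rho^{1+p+q}\le2K/\log(3+K\epsilon)$. For small $c_2$, the Huber model has a hard pair at separation $\Delta$.

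*Proof.* 1. *Clean processes.* Take $m=\lceil\log(3+K\epsilon)\rceil$ and $R=46000m$. Since $R\lesssim\log n$ and $a_+\le n^{-\min(\alpha,\beta)/d}$, Lemma 6 applies for large $n$. By (5),
$$\|\Gamma\|_R\le Cc_2^2mK.\tag{8}$$

For $\|\psi\|\le R$, define
$$\mathcal S_\psi F=\int\prod_{z\in\mathbf z}\psi([z])\,F(d\mathbf z).$$
This is a unital algebra homomorphism from $\mathfrak A_R$ to $\mathfrak A_2$, of norm at most one. It satisfies $\mathcal S_{\psi_0}\exp[2n\ell_i]=\mathrm{Poi}(2n\ell_i)$. The clean mixtures $\mathbf P_i=E\,\mathrm{Poi}(2n\ell_i)$ therefore obey
$$\mathbf P_1=\mathbf P_0\exp(\mathcal S_{\psi_0}\Gamma).$$

2. *Random contamination.* Take $\sigma$ and $\psi_1$ from Lemma 5. Associate with a configuration $\{z_1,\dots,z_j\}$ and rates $\nu_1,\dots,\nu_j$ the atomic intensity that places mass $\nu_i$ at $z_i$. Let $\Sigma$ be the image of the signed measure $\Gamma(d\mathbf z)\,\sigma^{\otimes|\mathbf z|}(d\nu)$ under this map. Because $\sigma$ has mass zero and $\Gamma$ does not charge the empty configuration,
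$$\int\{\mathrm{Poi}(\Lambda)-1\}\,\Sigma(d\Lambda)=\mathcal S_{\psi_1}\Gamma.$$

Write the Jordan decomposition as $\Sigma=\Sigma_0-\Sigma_1$. Independently of the signs, draw a Poisson collection of atomic intensities with mean measure $\Sigma_i$, and let $\Lambda_i$ be their sum. Its mass $|\Lambda_i|$ satisfies
$$E|\Lambda_i|\le23\int|\mathbf z|(R/2)^{|\mathbf z|-1}\,d|\Gamma|\le\frac{23\|\Gamma\|_R}R\le Cc_2^2K.\tag{9}$$

3. *Cancellation.* Put $\mathbf M_i=E\,\mathrm{Poi}(2n\ell_i+\Lambda_i)$. The compound Poisson formula gives $\mathbf M_i=\mathbf P_i\exp\int\{\mathrm{Poi}(\Lambda)-1\}\,\Sigma_i(d\Lambda)$. Hence, in $\mathfrak A_1$,
$$\mathbf M_1=\mathbf M_0\exp(\mathcal E),\qquad\mathcal E=\mathcal S_{\psi_0}\Gamma-\mathcal S_{\psi_1}\Gamma.$$
Both power series have norm at most $4$. Telescoping a product of $j$ factors bounds the substitution error by $j4^{j-1}\exp(-2m)\le R^j\exp(-2m)$. By (8) and $K\epsilon\le\exp(m)$,
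$$\epsilon\|\mathcal E\|_2\le\epsilon\exp(-2m)\|\Gamma\|_R\le Cc_2^2.\tag{10}$$

The real measure $\mathcal E$ has mass zero, since both $\mathbf M_i$ are probability laws. Its Jordan parts $\mathcal E_+$ and $\mathcal E_-$ thus have a common mass $s$, and
$$\mathbf M_1\exp(\mathcal E_--s)=\mathbf M_0\exp(\mathcal E_+-s).\tag{11}$$
Each exponential in (11) is a compound Poisson probability law. The two processes therefore acquire the same law after independent additions of points. The combined expected number of added points is $\int|\mathbf z|\,d|\mathcal E|\le\|\mathcal E\|_2$.

4. *Fixed sample size.* When $|\Lambda_i|\le K$, the probability law
$$P_i'=\frac{2n\ell_i\,dz+\Lambda_i}{2n+|\Lambda_i|}$$
dominates $(1-\eta)\ell_i\,dz$, so it is a Huber contamination of $\ell_i$. Otherwise set $P_i'=\ell_i\,dz$. Let $\mathbf Q_i=E(P_i')^{\otimes n}$.

For stable $\varphi$, let $\overline\varphi(\mathbf z)$ average $\varphi$ over ordered samples of $n$ points drawn without replacement from $\mathbf z$. Set it to zero if $|\mathbf z|<n$. That event has probability at most $2/n$ under either $\mathbf M_i$. By (9) and Markov's inequality,
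$$|\mathbf Q_i\varphi-\mathbf M_i\overline\varphi|\le Cc_2^2+2/n.$$

Adding a point to a configuration of size at least $n$ changes $\overline\varphi$ by at most $\epsilon$. To see this, sample from the larger configuration and, if the new point is drawn, replace it by a uniformly chosen undrawn point. Equation (11) consequently gives
$$|\mathbf M_0\overline\varphi-\mathbf M_1\overline\varphi|\le\epsilon\|\mathcal E\|_2+4/n.$$
With (10), these bounds yield $|\mathbf Q_0\varphi-\mathbf Q_1\varphi|\le Cc_2^2+8/n\le1/4$. ∎

## C Testing reductions and matching lower bounds

**Lemma 8** (Hard pairs at the benchmark). Each model in Definition 2 has a hard pair at separation at least $cr$. In the adaptive model, its adversaries leave the covariates unchanged.

*Proof.* 1. *Sufficient conditions.* Clean product laws are admissible in every model. Two mixtures of clean laws with targets $0$ and $\Delta$ form a hard pair if their divergence is at most $1/8$, by Pinsker's inequality. They also form a hard pair if some coupling has $\epsilon Ed_H\le1/4$.

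In the adaptive model, a coupling with $Ed_H\le K/4$ suffices. Under the alternative, the adversary draws the coupled null dataset given the sample and substitutes it whenever $d_H\le K$. By Markov's inequality, the resulting mixture is within total variation $1/4$ of the null mixture.

2. *Direct alternatives.* Denote the four terms inside the maximum in (1) by $\rho_1,\dots,\rho_4$. For $0<\rho\le1$, define $\chi_h$ by the formula in Appendix B.1. Compare two laws $P_0,P_1$ with $f=1$ and $e=\mu_0=1/2$, whose effects are $0$ and $c\rho\chi_h^2$. For small $c$, both belong to $\mathcal P$. Their divergence is at most $Cc^2\rho^{2+p}$, and their total variation distance $v$ is at most $Cc\rho^{1+p}$. Their products can be coupled with identical covariates and $Ed_H=nv$.

Step 1 covers $\rho=\rho_1$ and $\rho=\min\{1,(n\epsilon)^{-1/(1+p)}\}$. For $\rho=\eta^{1/(1+p)}$, one has $v\le\eta/4$, which covers the adaptive model. In the mark and total variation models, $P_0$ is then an admissible contamination of $P_1$. In the Huber model, the normalized pointwise maximum of the two densities is a contamination of both, since it dominates $P_i/(1+v)\ge(1-\eta)P_i$. This gives separation $c\min\{1,\max(\rho_1,\rho_3)\}$ and settles bounded $n$.

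3. *Sign alternatives.* The inequality $\rho_2>\rho_1$ requires $q>2+p$, in which case $\rho_2\le n^{-1/q}$. Lemma 4 and (5), with $\rho=\rho_2$, then give divergence at most $Cc_2^4$.

Since $B\le K+1/\epsilon$, one has $\rho_4^{1+p+q}\le\rho_3^{1+p}/n$. Thus $\rho_4>\max(\rho_1,\rho_3)$ forces $\rho_4\le n^{-1/q}$ and $q>2+p$. In that case take $\rho=\rho_4$, so that $n^2\rho^{1+p+q}=B$. Lemma 4 provides a coupling with $Ed_H\le Cc_2^2B$.

If $B\le2/\epsilon$, this coupling gives a hard pair, which covers the mark model. Otherwise the second summand of $B$ is the larger one. In the adaptive model, $B\le2K$ and step 1 applies. In the Huber and total variation models, $B\le2K/\log(3+K\epsilon)$ and Lemma 7 applies. ∎

## D Verification note

The proofs have not been machine-checked. They use no theorem of [S] or of the cited work on minimax rates. Their external inputs are classical: the Laplace mechanism and composition [Dwork and Roth, 2014], Pinsker's inequality, Cayley's count of $j^{j-2}$ labelled trees, the Hahn–Banach and Riesz theorems, and Cauchy's estimates. Lemma 5 also uses the fact that a polynomial of degree at most $j$, bounded by one on $[-1,1]$, is bounded by $|\mathsf T_j|$ at real points outside that interval.

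## E Proofs of the main results

*Proof of Theorem 1.* 1. A replacement is one deletion and one insertion. By Lemma 1, for a suitable $C_0$, the entrywise $\ell_1$ sensitivity of $U$ is at most $C_0$ with plain weights and $C_0\exp(m)$ with alternating weights. Each call to Algorithm 1 is therefore $\epsilon_l$-private. The draw $N$ is independent of the data, and $\sum_l\epsilon_l\le\epsilon$. Composition proves privacy.

2. The risk bound is immediate if $r=1$, so assume $r<1$. Since $\Pr(N>n)\le2/n\lesssim r$, it suffices to analyze the extended sample of Appendix A.3. For $t_l\ge r$,
$$r_0\epsilon/\epsilon_l\le Cr_0(t_l/t_J)^{1/4}\le Cr^{3/4}t_l^{1/4}.$$
Put $C_2=C_1+1$ and $\theta=\theta(P)$. Lemma 3 and the inequality $\zeta\le t+\zeta^2/t$ give
$$|T_{t_l}-\theta|\le C_2t_l+W_l,\qquad W_l=\zeta_l^2/t_l,\qquad EW_l\le Cr^{3/2}t_l^{-1/2}.$$

3. The projection of a number $T$ onto an interval $I$ is within $\max\{|T-\theta|,\operatorname{dist}(\theta,I)\}$ of $\theta$. Induction therefore gives
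$$|\widehat\theta_l-\theta|\le C_2t_l+\max_{i\le l}W_i\qquad(t_l\ge r).$$
Let $l^*\le J$ be the largest index with $t_{l^*}\ge r$. Later steps move the estimate by at most $2C_2t_{l^*}$, and $t_{l^*}<2r$. Hence
$$E|\widehat\theta_J-\theta|\le6C_2r+Cr^{3/2}\sum_{l\le l^*}t_l^{-1/2}\le Cr.$$
Clipping to $[-1,1]$ cannot increase the error. ∎

*Proof of Theorem 2.* Theorem 1 gives the upper bound. For an $\epsilon$-private procedure, every output probability is stable, because $1-\exp(-\epsilon)\le\epsilon$. At $\epsilon=1$, every output probability is stable without a privacy assumption. The hard pair of Lemma 8, at separation $\Delta\ge cr$, thus induces output laws within total variation $1/4$. Integrating $|T|+|T-\Delta|\ge\Delta$ against their common part shows that one of the two expected errors is at least $3\Delta/8$. The maximal risk is at least the risk under either mixture. ∎

*Proof of Theorem 3.* With $C$ from Theorem 1, Markov's inequality shows that $[\widehat T-10Cr,\widehat T+10Cr]$ is honest. Conversely, under the null mixture of Lemma 8, any honest private interval contains $0$ with probability at least $9/10$ and $\Delta$ with probability at least $9/10-1/4$. It contains both with probability at least $11/20$, so its expected length is at least $11\Delta/20$. At $\epsilon=1$, privacy is again unnecessary. ∎

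*Proof of Proposition 1.* 1. At $\epsilon=1$, the terms of (1) that do not involve $\eta$ are $O(r_n)$. Also $n^2r_n^{1+p+q}=r_n^{-1}$. If $K\le r_n^{-1}$, the last term of (1) is $O(r_n)$ with or without a logarithm. Otherwise $\log(3+K)\asymp\log n$. This proves part 1.

2. Compare each term in part 1 with $r_n$. Part 2 follows because
$$nr_n^{2+p}=n^{(q-2-p)/(2+p+q)}$$
grows polynomially, so $r_n^{-1}\log n=O(nr_n^{1+p})$.

3. If $d_{\rm TV}(P,P')\le\eta$, then $P^{\otimes n}$ is admissible for both laws in the total variation model. Thus $\omega(\eta)\le2R(n,1,\eta)$ in that model for every $n$. Letting $n\to\infty$ gives $\omega(\eta)\lesssim\eta^{1/(1+p)}$. The ratio in part 3 is therefore at least $c(nr_n^{2+p}/\log n)^{1/(1+p+q)}$.

4. Put $K=n\eta_n$. For large $n$, $\epsilon_n\le1$, and the last term of (1) dominates in all three risks of part 4. In both denominator risks, $B\asymp K/\log n$. In the numerator, $B\asymp K/\log\log n$. ∎

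## References

[S] Source manuscript on pure differentially private pointwise treatment-effect estimation and honest intervals from binary observational records. The available copy omits its title and authors.

Acharya, J., Sun, Z. and Zhang, H. (2021). Differentially private Assouad, Fano, and Le Cam. *ALT*.

Asi, H., Ullman, J. and Zakynthinou, L. (2023). From robustness to privacy and back. *ICML*.

Blanc, G. and Valiant, G. (2025). Adaptive and oblivious statistical adversaries are equivalent. *STOC*.

Canonne, C., Hopkins, S., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. *FOCS*.

Canonne, C., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *COLT*.

Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's ε-contamination model. *Electron. J. Statist.* 10.

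Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46.

Dobrushin, R. (1996). Estimates of semi-invariants for the Ising model at low temperatures. *Amer. Math. Soc. Transl. Ser. 2* 177.

Donoho, D. and Liu, R. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9.

Good, I. and Toulmin, G. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.

Hopkins, S., Kamath, G., Majid, M. and Narayanan, S. (2023). Robustness implies privacy in statistical estimation. *STOC*.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

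Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. Preprint.

Kennedy, E., Balakrishnan, S., Robins, J. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Li, M., Berrett, T. and Yu, Y. (2023). On robustness and local differential privacy. *Ann. Statist.* 51.

Orlitsky, A., Suresh, A. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS* 113.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3.

Valiant, G. and Valiant, P. (2011). Estimating the unseen. *STOC*.

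Vallinayagam, S., Pensia, A. and Jog, V. (2026). On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.
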